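\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{tm}{Theorem}
\newtheorem{pn}{Proposition}
\newtheorem{cy}{Corollary}
\newtheorem{lm}{Lemma}
\newcommand{\cH}{\mathcal H}

\title{Limits on the detection of multiway synchrony in neural spike trains with trial-varying interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loglinear models are the usual tool for asking whether a group of neurons fires together more often than its subgroups can explain. The amount of data this requires has been studied for interactions that are the same on every trial, but synchrony also depends on network states that are not observed. We determine the worst-case number of trials needed to detect a $k$-way interaction of fixed size, as the bin width $\delta$ tends to zero, when effects of order at most $r<k$ may vary from trial to trial. We assume that (a) each neuron's intensity is bounded away from zero and infinity and is an otherwise arbitrary Lipschitz function of time and of its own past spike times, (b) the log interactions are bounded, Lipschitz in time and free of history, and (c) these bounds are wide enough relative to the effect being tested. The number of trials is then of exact order $\delta^{-w}$, where $w=2^{r-1}(k-2)+1$. Thus unknown firing rates cost only a constant factor, while each further order of variable synchrony doubles $w-1$. When all lower orders vary, the exponents for $k=2,3,4,5$ are $1,3,9,25$. The bound is attained without fitting any intensity, and the formula comes from a new extremal theorem for combinatorial trades. If instead the neurons have an absolute refractory period of fixed length, the $k$-way interaction is not identifiable whenever the pairs with variable synchrony connect the $k$ neurons. For history-free models whose state is constant over an epoch, we also find the minimax rate of estimation, and the exact order of epoch length at which the loss disappears.
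\end{abstract}

\section{Introduction}\label{sec:intro}

A long-standing question about the activity of neural populations is whether it can be understood two neurons at a time. Pairwise loglinear, or maximum entropy, models describe some recordings very well [Schneidman et al.\ (2006)], while other recordings appear to contain interactions among three or more cells [Martignon et al.\ (2000), Ohiorhenuan et al.\ (2010)]. The evidence consists of spikes that fall in the same short time bin. Such events are rare, so it is important to know how much data could settle the question.

Kass, Kelly and Loh (2011) gave a framework in which this can be asked precisely. Their loglinear point process models let each neuron's intensity depend on time, on its own history and on network activity. The models are \emph{hierarchically sparse}: any $j$ neurons spike together in a bin of width $\delta$ with probability of order $\delta^j$. In data from visual cortex, those authors found a pair of neurons whose excess synchrony was accounted for by network ``up'' states, the timing of which changed from trial to trial. They found no significant 3-way interaction in the triple they examined, and they left open the power to detect one. Kelly and Kass (2012) studied this power numerically, for interactions that are the same on every trial. In that setting the obstacle is the rarity of $k$-way spikes, one of which is seen in about $\delta^{-(k-1)}$ trials.

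There is a second obstacle. Shared trial-to-trial variation in firing rates is well known to imitate pairwise synchrony [Brody (1999)], and jitter methods were designed to guard against it [Amarasingham et al.\ (2012)]. Pairwise synchrony itself changes with internal variables such as attention [Steinmetz et al.\ (2000)], and its variation can imitate 3-way synchrony in the same way. Existing methods for higher-order interactions allow for nonstationary rates [Staude, Gr\"un and Rotter (2010)] or for interactions with a time course shared by the trials [Shimazaki et al.\ (2012)]. Amarasingham, Geman and Harrison (2015) stressed that the division of variability into rate and synchrony depends on modeling assumptions. We know of no earlier result on how much data is needed to separate an interaction from unobserved variation in the interactions below it.

In this paper we solve that problem, up to constant factors. Suppose that all effects of order at most $r$ may vary across trials, within wide enough bounds, and that intensities are smooth and bounded away from zero. We show that the worst-case number of trials needed to detect a $k$-way interaction is of order
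\begin{equation}\label{eq:law}
\delta^{-w},\qquad w=2^{r-1}(k-2)+1 .
\end{equation}
The first values of $w$ are as follows.
\[
\begin{array}{l|ccccc}
 & k=2&k=3&k=4&k=5&k=6\\ \hline
r=1\ \mbox{(rates vary)}&1&2&3&4&5\\
r=2\ \mbox{(pairs also vary)}& &3&5&7&9\\
r=3& & &9&13&17\\
r=4& & & &25&33\\
r=5& & & & &65
\end{array}
\]
Only in the first row does the rarity of $k$-way spikes determine the answer. In the other rows an experiment may contain a very large number of them and still say almost nothing about the interaction.

Several of our tools have a long history. The trial-specific effects are incidental parameters in the sense of Neyman and Scott (1948). Our estimator extends that of Mantel and Haenszel (1959), whose behavior in sparse tables was studied by Breslow (1981). It is built from changes to a contingency table that preserve given margins. These are the moves of Diaconis and Sturmfels (1998), called trades or null designs in combinatorics [Frankl and Pach (1983), Hwang (1986), Ghorbani et al.\ (2020)]. Our lower bounds use mixtures with matching moments [cf.\ Lepski, Nemirovski and Spokoiny (1999)]. The principle that the first identifying moment governs sample size is also familiar in parametric latent variable models with weak signals [see Balanov, Bendory and Edidin (2026) and references therein]. The work here is to find which moments identify an interaction under hierarchical sparsity, to solve the resulting extremal problem for all $k$ and $r$, and to carry both bounds over to unknown history-dependent intensities.

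\subsection{A motivating example}\label{sec:example}

Consider three neurons with equal, constant and known firing rates. On each trial the network is in one of four nearly equally likely states. The state multiplies the probability of joint spiking of the pair $\{i,j\}$ by $1+\eta s_{ij}$, where $0<\eta<1$ and $s_{ij}=\pm1$. In a first ensemble the states are the four sign patterns with $s_{12}s_{13}s_{23}=1$, and there is no 3-way interaction. In a second they are the four patterns with $s_{12}s_{13}s_{23}=-1$, and a 3-way interaction multiplies the probability of a triple spike by $\zeta=(1+\eta^3)/(1-\eta^3)$. For $\eta=0.7$ this is slightly more than a doubling.

In both ensembles the signs are pairwise independent, so trials with one or two paired spikes do not distinguish them. Nor do trials with a single triple spike, whose average multiplier is $1+\eta^3$ in the first ensemble and $\zeta(1-\eta^3)=1+\eta^3$ in the second. To tell them apart one needs trials that contain three paired spikes, or a triple spike together with another synchronous event. Such trials have probability of order $\delta^3$, whereas triple spikes have probability of order $\delta^2$.

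\subsection{Overview of approach}\label{sec:overview}

Let $S=\{1,\ldots,k\}$ label the neurons, with $k\ge2$. We take the length of a trial as the unit of time and assume that $1/\delta$ is an integer. For $t\in\{0,\delta,\ldots,1-\delta\}$, the \emph{pattern} $X(t)\subseteq S$ is the set of neurons that spike in $[t,t+\delta)$. The history of the patterns before $t$ is $\cH_t$, and $\cH^i_t$ is the list of binned spike times of neuron $i$ before $t$. Each trial has an unobserved state $Z$, which may be an entire random function of time. We observe $X$ on $n$ independent and identically distributed trials.

Given the state, the probability of the pattern $A$ is approximately $\delta^{|A|}a_A$, where
\begin{equation}\label{eq:a}
a_A=a_A(t\mid\cH_t,Z)=\prod_{i\in A}\lambda^i(t\mid\cH^i_t,Z)\prod_{B\subseteq A,\ |B|\ge2}\zeta_B(t,Z).
\end{equation}
Here $\lambda^i$ is the conditional intensity of neuron $i$, and $\zeta_B$ is the interaction among the neurons in $B$. We specify a family $\Gamma$ of proper subsets of $S$ whose effects may depend on $Z$. It contains all singletons and is closed under taking subsets. The main case is $\Gamma_r=\{B:|B|\le r\}$, with $1\le r<k$. Interactions outside $\Gamma$ are unknown but are the same on every trial. Our target is $\zeta_S$.

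The idea is to compare two collections of patterns that involve every state-dependent effect equally often. The number of trials needed is set by the rarer collection, and the best comparison is the one that makes it least rare.

Section~\ref{sec:method} describes the method and Section~\ref{sec:framework} gives the assumptions. Sections~\ref{sec:smooth} and~\ref{sec:persistent} contain the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

We first describe the comparisons for two and three neurons, and then give the general form.

\subsection{Methods for $k=2$ and $k=3$}

In a short window of time, ignoring history for the moment, (\ref{eq:a}) gives
\begin{equation}\label{eq:ident}
a_{12}=\zeta_{12}\,a_1a_2,\qquad a_{123}\,a_1a_2a_3=\zeta_{123}\,a_{12}a_{13}a_{23}.
\end{equation}
Each product of $a$'s is proportional to the probability that the listed patterns occur in specified bins of a single trial. If the interaction in an identity does not depend on the state, we may therefore average both sides over trials and estimate it by a ratio of counts. For $k=2$ this compares synchronous with nearby nonsynchronous spikes, as jitter does. For $k=3$ it compares a triple spike and three isolated spikes with three paired spikes.

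The comparison also removes history effects. On each side of the second identity, every neuron spikes twice within the window. Whatever the first spike does to the intensity of the second, it does nearly the same on both sides.

\subsection{Trades}\label{sec:trades}

For a vector $u=(u_A)_{A\subseteq S}$, define the \emph{margins} $u[B]=\sum_{A\supseteq B}u_A$. An integer vector $u$ is a \emph{$\Gamma$-trade} if $u[B]=0$ for all $B\in\Gamma$. Its positive and negative parts $u^+$ and $u^-$, called its \emph{legs}, are collections of patterns with repetitions allowed. Since $\varnothing\in\Gamma$, the two legs have the same number of members, which we denote by $v$.

For $0<\beta<k$, define the \emph{weight} of a collection $m$ by
\[
W_\beta(m)=\sum_{A\subseteq S}(|A|-\beta)_+\,m_A .
\]
A record of $\delta^{-\beta}$ bins contains the collection $m$ with probability of order $\delta^{W_\beta(m)}$. We put
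\begin{equation}\label{eq:w}
w_\beta(\Gamma)=\min\bigl\{\max[W_\beta(u^+),W_\beta(u^-)]:\ u\mbox{ is a $\Gamma$-trade and }u_S\ne0\bigr\}.
\end{equation}
The minimum exists because $u_A=(-1)^{|A|}$ qualifies and the possible weights form a discrete set. Trials of fixed length correspond to $\beta=1$, and in that case we drop the subscript.

\subsection{The general estimator}\label{sec:estimator}

Choose a trade that attains (\ref{eq:w}), and list its legs as $A^+_1,\ldots,A^+_v$ and $A^-_1,\ldots,A^-_v$. Choose a window $I$ of $L\ge v$ consecutive bins. For each trial and each $D\subseteq S$, compute
\begin{equation}\label{eq:G}
G^\pm_D=\frac{\delta^{-s_D}}{L(L-1)\cdots(L-v+1)}\sum_{\substack{t_1,\ldots,t_v\in I\\ \mathrm{distinct}}}\ \prod_{j=1}^v1\{X(t_j)=A_j^\pm\cap D\},
\end{equation}
where $s_D=\sum_j|A_j^\pm\cap D|$ is the same for both legs. Let $\bar G_D^\pm$ be the average of $G_D^\pm$ over trials, truncated to an interval $[1/K,K]$. With $M$ as in the next section, we take $K=e^{2M}M^{v2^k}$. The estimator is
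\begin{equation}\label{eq:est}
\log\hat\zeta=\frac1{u_S}\sum_{D\subseteq S}(-1)^{k-|D|}\log\frac{\bar G_D^+}{\bar G_D^-}.
\end{equation}
The ratios eliminate the effects in $\Gamma$, and the alternating sum eliminates the remaining interactions below $S$. No intensity and no state is estimated.

\section{A latent-state point process framework}\label{sec:framework}

Fix $M>1$. We suppose that the transition probabilities of a trial satisfy
\begin{equation}\label{eq:model}
\bigl|\delta^{-|A|}P(X(t)=A\mid\cH_t,Z)-a_A(t\mid\cH_t,Z)\bigr|\le M\delta
\end{equation}
for all $t$ and all $A\subseteq S$, where $a_\varnothing=1$. Theorem~3 of Kass, Kelly and Loh (2011) derives an approximation of this form from a marked point process. The tolerance also lets (\ref{eq:model}) cover the ordinary loglinear model, in which the pattern probabilities are proportional to $\delta^{|A|}a_A$. The law of $Z$ is unrestricted. We always assume the following two conditions.

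\medskip
\textit{Condition} (I). Each $\zeta_B(\cdot,Z)$ is an $M$-Lipschitz function from $[0,1]$ to $[1/M,M]$. If $B\notin\Gamma$, it does not depend on $Z$.

\textit{Condition} (II). For every $i$ and $l\ge0$, the intensity $\lambda^i(t\mid s_1,\ldots,s_l,Z)$ takes values in $[0,M]$. It is $M$-Lipschitz, for the $\ell_1$ norm, on the simplex $0\le s_1\le\cdots\le s_l\le t\le1$.

\medskip
\noindent To these we add one of two alternatives.

\medskip
\textit{Condition} (III). All intensities are at least $1/M$.

\textit{Condition} (IV). For a fixed $\theta\in(0,1)$, we have $\lambda^i(t\mid s_1,\ldots,s_l,Z)=0$ whenever $l\ge1$ and $t-s_l\le\theta$. Before the first spike, $\lambda^i(t\mid\varnothing,Z)\ge1/M$.

\medskip
Condition (III) allows bursting and relative refractoriness. It is the natural idealization when the absolute refractory period is shorter than a bin. Condition (IV) describes an absolute refractory period that spans many bins, as in the asymptotics of Kass, Kelly and Loh.

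Fix a positive number $\zeta\ne1$, and consider the hypotheses
\[
H_0:\ \zeta_S(t)\equiv1,\qquad H_1:\ \zeta_S(t)\equiv\zeta .
\]
Let $N(\delta)$ be the least $n$ for which some test has both error probabilities at most $1/4$, over all models that satisfy (\ref{eq:model}) and the conditions in force. If there is no such $n$, then $N(\delta)=\infty$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants for all sufficiently small $\delta$. Constants may depend on $k,\Gamma,M,\zeta,\theta$ and $\beta$, but not on $\delta$ or $n$.

\section{Theoretical results: Smoothly varying states}\label{sec:smooth}

In this section we (i) show that the least weight of a trade determines the number of trials, (ii) evaluate that weight, and (iii) describe the effect of an absolute refractory period.

\subsection{The number of trials}

\begin{tm}\label{tm:main}
Suppose that conditions \textup{(I)}, \textup{(II)} and \textup{(III)} hold, and let $w=w(\Gamma)$.

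\textup{(a)} If the window $I$ has length $h=L\delta$ and covers the time $t_0$, then for all sufficiently small $\delta$ the estimator \textup{(\ref{eq:est})} satisfies
\begin{equation}\label{eq:risk}
E[\log\hat\zeta-\log\zeta_S(t_0)]^2\le C\Bigl(h^2+\frac{1}{nh^v\delta^{w}}\Bigr),
\end{equation}
where $C$ does not depend on the window or on the model.

\textup{(b)} For every $\zeta\ne1$ there is an $M_0$ such that, if $M\ge M_0$, then
\[
N(\delta)\asymp\delta^{-w}.
\]
\end{tm}

The lower bound in (b) uses very little of the freedom in the model. It holds when the intensities are known and do not depend on the state, when the interactions are constant within each trial, and when there are only finitely many states. It also holds for an interaction $\zeta$ of any size, although a larger interaction requires a wider range of states to conceal it.

\subsection{The exponent}

\begin{tm}\label{tm:extremal}
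For all $1\le r<k$,
\[
w(\Gamma_r)=2^{r-1}(k-2)+1 .
\]
The minimum is attained by splitting $S$ into any $r+1$ nonempty blocks, and taking as the two legs the unions of an even and of an odd number of blocks.
\end{tm}

Theorems~\ref{tm:main} and~\ref{tm:extremal} together give (\ref{eq:law}). It is classical that a leg of a nonzero $\Gamma_r$-trade has at least $2^r$ members [Frankl and Pach (1983), Hwang (1986)]. That fact does not determine the weight, which is the number of spikes \emph{minus} the number of nonempty patterns. The proof must exclude trades that save weight by using many small patterns.

We can also say, for every $\Gamma$, when variation across trials leaves the exponent at its smallest possible value. The \emph{graph of $\Gamma$} has vertex set $S$, and its edges are the two-element members of $\Gamma$.

\begin{pn}\label{pn:graph}
We always have $w(\Gamma)\ge k-1$. Equality holds if and only if the graph of $\Gamma$ is disconnected or can be disconnected by deleting one neuron.
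\end{pn}

For three neurons under condition (III), then, there is a loss exactly when all three pairs have variable synchrony.

\subsection{Absolute refractory periods}

The second comparison in (\ref{eq:ident}) needs each neuron to spike twice before the state changes appreciably. An absolute refractory period may prevent this. The next theorem shows that no other method can get around the difficulty.

\begin{tm}\label{tm:refractory}
Suppose that conditions \textup{(I)}, \textup{(II)} and \textup{(IV)} hold. For every $\zeta\ne1$ there is an $M_0$, depending also on $\theta$, such that the following holds when $M\ge M_0$.

\textup{(a)} If the graph of $\Gamma$ is disconnected, then $N(\delta)\asymp\delta^{-(k-1)}$.

\textup{(b)} If the graph of $\Gamma$ is connected, then for every sufficiently small $\delta$ there are a model in $H_0$ and a model in $H_1$ under which $X$ has exactly the same law. In particular, $N(\delta)=\infty$.
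\end{tm}

Part (a) covers $\Gamma_1$, and hence every analysis of two neurons. Part (b) covers $\Gamma_r$ for all $r\ge2$. It holds for any prescribed state-independent intensities that satisfy (II) and (IV), with $M_0$ depending on their bounds. Unlike the lower bound in Theorem~\ref{tm:main}, it uses pairwise interactions that change within a trial. They change on the fixed time scale $\theta$, however small the bins are.

\section{Theoretical results: Persistent states}\label{sec:persistent}

We now ask how the answer depends on the time for which a state persists, and how accurately $\zeta_S$ can be estimated. Fix $0<\beta<k$. We observe $n$ independent and identically distributed epochs of $L=\lceil\delta^{-\beta}\rceil$ bins. Given the state of an epoch, its bins are independent and follow the exact loglinear model
\begin{equation}\label{eq:ising}
P(X(t)=A\mid Z)\propto\delta^{|A|}\prod_{\varnothing\ne B\subseteq A}\zeta_B(Z).
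\end{equation}
The firing rates are now written as $\zeta_{\{i\}}$. All effects lie in $[1/M,M]$, and those outside $\Gamma$ do not depend on $Z$.

\begin{tm}\label{tm:rate}
In model \textup{(\ref{eq:ising})}, for every $M>1$ and uniformly in $n\ge1$,
\[
\inf_{\hat\zeta}\ \sup\ E[\log\hat\zeta-\log\zeta_S]^2\asymp\min\Bigl\{1,\frac1{n\delta^{w_\beta(\Gamma)}}\Bigr\},
\]
where the supremum is over all such models. The estimator \textup{(\ref{eq:est})} attains this rate when the window is the whole epoch.
\end{tm}

The case $\beta=1$ shows that the exponent in Theorem~\ref{tm:main} is not produced by the tolerance in (\ref{eq:model}). If all effects other than $\zeta_S$ were fixed and known, the Fisher information for $\log\zeta_S$ would be of order $n\delta^{k-\beta}$. The following corollary says when this much information survives.

\begin{cy}\label{cy:beta}
Let $1\le r<k$.

\textup{(a)} If $0<\beta\le1$, then $w_\beta(\Gamma_r)=2^{r-1}k-(2^r-1)\beta$.

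\textup{(b)} For $0<\beta<k$, we have $w_\beta(\Gamma_r)=k-\beta$ if and only if
\[
\beta\ge\beta^*=r-\frac{k-r}{\binom kr-1}.
\]
\end{cy}

For example, variable pairwise synchrony does not slow the estimation of a 3-way interaction if states last for $\delta^{-3/2}$ bins. It does slow it for every smaller power of $1/\delta$.

\section{Discussion}\label{sec:discussion}

Our results separate two kinds of unobserved network effect. When the state acts only on firing rates, synchrony of any order can be detected from the same order of data that is needed to see it at all. No model for the intensities is required beyond our boundedness and smoothness conditions. When the state also acts on synchrony, the problem can be much harder. The assumption that lower-order interactions are the same on every trial therefore carries real weight in a finding of higher-order interaction.

To get a sense of scale, take neurons firing at 10 spikes per second, bins of 5 milliseconds, and states that last 100 milliseconds. In our units, $\delta=1/20$. For four neurons, $\delta^{-w}$ epochs amount to about 13 minutes when $r=1$, 4 days when $r=2$, and 1600 years when $r=3$. These figures ignore the constants in the theorems and are not a power calculation.

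The bounds are for the worst case and for fixed $k$. They do not say that any particular reported interaction is spurious. Weak variation conceals only weak interactions in our constructions. In Section~\ref{sec:example} the concealed effect is of order $\eta^3$, and in Theorem~\ref{tm:refractory}(b) it is of order $\theta^{k-1}$ if the Lipschitz bound is held fixed as $\theta$ decreases. The lower bounds can be escaped by measuring the state, for instance with a population covariate like that of Kass, Kelly and Loh (2011). The covariate must then be allowed to enter the interactions as well as the intensities.

Two questions remain open. For smoothly varying states we have found the number of trials needed for a fixed effect, but we do not claim that (\ref{eq:risk}) is the best rate for effects that shrink with $n$. Also, we have no general closed form for $w_\beta(\Gamma_r)$ when $1<\beta<\beta^*$.

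\section*{Appendix}

Throughout, $C$ and the constants implied by $O(\cdot)$ do not depend on $\delta$, on $n$, on the window or on the model within the class.

\begin{proof}[Proof of Theorem~\ref{tm:main}(a)]
Let the window begin at time $\tau$. By (\ref{eq:model}), a pattern $A$ has conditional probability at most $C\delta^{|A|}$. Suppose that we prescribe the patterns in at most $2v$ bins of $I$, with $s$ spikes in all. Successive conditioning gives
\begin{equation}\label{eq:crude}
P(\mbox{the prescribed patterns occur}\mid\cH_\tau,Z)\le C\delta^s .
\end{equation}

We first compute the mean of $G_D^\pm$. Fix distinct bins $t_1,\ldots,t_v$ in $I$, and let $\mathcal E$ be the event that $X(t_j)=A_j^\pm\cap D$ for all $j$. By (\ref{eq:crude}) and a union bound, the conditional probability that $\mathcal E$ occurs and some other bin of $I$ is nonempty is at most $CL\delta^{s_D+1}=Ch\delta^{s_D}$.

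On the rest of $\mathcal E$ the whole window is prescribed. The other $L-v$ bins are empty, and together they contribute a factor $1+O(h)$. Define
\[
\Lambda^i(d)=\prod_{l=0}^{d-1}\lambda^i\bigl(\tau\mid\cH^i_\tau,\underbrace{\tau,\ldots,\tau}_{l},Z\bigr).
\]
A neuron $i\in D$ spikes $u^\pm[\{i\}]$ times in the window. By condition (II), its intensities at these spikes differ by $O(h)$ from the successive factors of $\Lambda^i$. A set $B\subseteq D$ is contained in $u^\pm[B]$ of the patterns, and $\zeta_B(t,Z)=\zeta_B(t_0,Z)+O(h)$ on $I$. Since $\delta\le h$, it follows that
\[
\delta^{-s_D}P(\mathcal E\mid\cH_\tau,Z)=\prod_{i\in D}\Lambda^i(u^\pm[\{i\}])\prod_{B\subseteq D,\ |B|\ge2}\zeta_B(t_0,Z)^{u^\pm[B]}+O(h).
\]
The margins of the two legs agree on $\Gamma$, which includes the singletons, and the interactions outside $\Gamma$ are not random. Hence
\begin{equation}\label{eq:mean}
EG_D^\pm=g_D^\pm+O(h),\qquad g_D^\pm=\alpha_D\prod_{B\subseteq D,\ B\notin\Gamma}\zeta_B(t_0)^{u^\pm[B]},
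\end{equation}
with the same $\alpha_D$ for both signs. By conditions (I)--(III), $g_D^\pm$ is the expectation of a product of at most $v2^k$ factors in $[1/M,M]$. Thus $g_D^\pm\in[1/K,K]$. Moreover,
\[
\log(g_D^+/g_D^-)=\sum_{B\subseteq D,\ B\notin\Gamma}u[B]\log\zeta_B(t_0).
\]
By M\"obius inversion, replacing $\bar G_D^\pm$ by $g_D^\pm$ in (\ref{eq:est}) gives exactly $\log\zeta_S(t_0)$.

Next, expand $(G_D^\pm)^2$ as a sum over two $v$-tuples of bins. Let $J$ be the set of positions in the first tuple whose bins also occur in the second. There are at most $CL^{2v-|J|}$ pairs of tuples with a given $J$. A term vanishes unless the two tuples prescribe the same pattern in each shared bin. In that case the total number of prescribed spikes is $2s_D-\sum_{j\in J}|A_j^\pm\cap D|$. Since $L(L-1)\cdots(L-v+1)\ge(L/v)^v$, inequality (\ref{eq:crude}) gives
\begin{equation}\label{eq:second}
E(G_D^\pm)^2\le C\sum_J\prod_{j\in J}\frac1{L\delta^{|A_j^\pm|}}=C\prod_{j=1}^v\Bigl(1+\frac1{L\delta^{|A_j^\pm|}}\Bigr).
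\end{equation}
With $L=h/\delta$, this is at most $Ch^{-v}\delta^{-w}$.

The average over trials therefore has mean squared distance at most $C(h^2+n^{-1}h^{-v}\delta^{-w})$ from $g_D^\pm$. Truncation does not increase this distance, and the logarithm is Lipschitz on $[1/K,K]$. This proves (\ref{eq:risk}).
\end{proof}

All the lower bounds use the following construction. Let $Q$ be a law for one trial or epoch. For positive effects $z=(\zeta_B(t))_{B\ne\varnothing}$, put
\[
F_z(x)=\prod_t\ \prod_{\varnothing\ne B\subseteq x(t)}\zeta_B(t),\qquad P_z(x)=\frac{F_z(x)Q(x)}{E_QF_z}.
\]
Given a finite positive measure $\pi$ on such effects, let $Z$ have law proportional to $(E_QF_z)\pi(dz)$, and let $X$ have law $P_Z$ given $Z$. The marginal law of $X$ then has density with respect to $Q$ proportional to
\begin{equation}\label{eq:mix}
f(x)=\int F_z(x)\,\pi(dz).
\end{equation}

\begin{lm}\label{lm:tilt}
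Suppose that under $Q$ the neurons are independent, and that neuron $i$ spikes in bin $t$ with conditional probability $\delta\lambda^i(t\mid\cH_t^i)$, where $\lambda^i\le M_1$. Suppose that there are $1/\delta$ bins, that $\zeta_{\{i\}}\equiv1$ for all $i$, and that $\zeta_B\le M_2$ for all $B$. Then, for small $\delta$, the law $P_z$ satisfies \textup{(\ref{eq:model})} with intensities $\lambda^i$, interactions $\zeta_B$, and a constant depending only on $k$, $M_1$ and $M_2$.
\end{lm}

\begin{proof}
Write $f_t(A)=\prod_{\varnothing\ne B\subseteq A}\zeta_B(t)$. This is bounded and equals 1 when $|A|\le1$, so $E_Q[f_t(X(t))\mid\cH_t]=1+O(\delta^2)$. Backward induction over at most $1/\delta$ bins gives
\[
e_t(\cH_t):=E_Q\Bigl[\prod_{s\ge t}f_s(X(s))\Bigm|\cH_t\Bigr]=1+O(\delta),
\]
uniformly in $t$ and in the history. Consequently,
\[
P_z(X(t)=A\mid\cH_t)=Q(X(t)=A\mid\cH_t)\,f_t(A)\,\frac{e_{t+\delta}(\cH_t,A)}{e_t(\cH_t)}=\delta^{|A|}a_A[1+O(\delta)].\qedhere
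\]
\end{proof}

\begin{lm}\label{lm:twopoint}
Let $0<\beta<k$. Suppose that there are $L\le2\delta^{-\beta}$ bins and that $Q(X(t)=A\mid\cH_t)\le(M_1\delta)^{|A|}$ for all $t$ and $A$. Let $\zeta>0$ and $R>0$, and suppose either that $R$ is large enough given $\zeta$, or that $\zeta$ is close enough to $1$ given $R$. Then there are two mixtures $P_0$ and $P_1$ of laws $P_z$, over finite sets of time-constant effects that do not depend on $\delta$, with the following properties.

\textup{(i)} We have $\zeta_S=1$ under $P_0$ and $\zeta_S=\zeta$ under $P_1$. If $B\in\Gamma$ and $|B|>\beta$, then $1\le\zeta_B\le e^{C_0R}$, where $C_0$ depends only on $\Gamma$ and $\beta$. All other effects equal $1$.

\textup{(ii)} The total variation distance between the laws of $n$ independent copies is at most
\[
C|\log\zeta|\,(n\delta^{w_\beta(\Gamma)})^{1/2}.
\]
Here $C$ depends only on $\Gamma,\beta,R,M_1$ and an upper bound for $|\log\zeta|$.
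\end{lm}

\begin{proof}
Write $w=w_\beta(\Gamma)$, $\varepsilon=|\log\zeta|$ and $\mathcal A=\{A:|A|>\beta\}$. For a collection $m$ of patterns from $\mathcal A$, put $b(m)=(m[B])_{B\in\Gamma\cap\mathcal A}$. Let $\mathcal M$ be the set of these collections with $W_\beta(m)<w$. It is finite and contains the empty collection, so $\mathcal B=b(\mathcal M)$ is finite and contains $0$.

We claim that, on $\mathcal M$, the count $m_S$ is a function $\sigma(b(m))$ of the margins. Indeed, suppose that $m,m'\in\mathcal M$ and $b(m)=b(m')$. Starting from $u=m-m'$, choose the entries $u_B$ with $|B|\le\beta$, in order of decreasing size, so that $u[B]=0$. This changes neither the margins on $\mathcal A$ nor the weights. The result is a $\Gamma$-trade both of whose legs have weight less than $w$. By (\ref{eq:w}), $m_S-m'_S=u_S=0$.

Define matrices indexed by $\mathcal B$, and a vector $q$, by
\[
\Sigma_{b,b'}=e^{-R\|b-b'\|^2/2},\qquad \Delta=\mathrm{diag}(\zeta^{-\sigma(b)}),\qquad q=\Sigma^{-1}\Delta\Sigma\mathbf 1 .
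\]
The Gaussian kernel matrix $\Sigma$ is positive definite, and it tends to the identity as $R\to\infty$. Thus $q\to\Delta\mathbf1$ as $R\to\infty$, while $q=\mathbf1+O(\varepsilon)$ for fixed $R$. Under either assumption of the lemma, all entries of $q$ are positive.

Each $b\in\mathcal B$ defines a state, with $\zeta_B=e^{Rb_B}$ for $B\in\Gamma\cap\mathcal A$ and the other effects as in (i). In (\ref{eq:mix}), give this state the mass $e^{-R\|b\|^2/2}$ for $P_0$ and the mass $q_be^{-R\|b\|^2/2}$ for $P_1$. If $m=m(x)$ counts the patterns from $\mathcal A$ in $x$, the unnormalized densities are
\[
f_0(x)=\sum_{b\in\mathcal B}e^{R\langle b,b(m)\rangle-R\|b\|^2/2},\qquad
f_1(x)=\zeta^{m_S}\sum_{b\in\mathcal B}q_be^{R\langle b,b(m)\rangle-R\|b\|^2/2}.
\]
When $m\in\mathcal M$, both equal $e^{R\|b(m)\|^2/2}(\Sigma\mathbf1)_{b(m)}$, because $\Sigma q=\Delta\Sigma\mathbf 1$. For every $x$ we have $|f_1(x)-f_0(x)|\le\varepsilon C^{1+\sum_Am_A}$. The term $b=0$ shows that $f_0\ge1$.

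A union bound over the positions of the patterns gives
\[
Q(m(X)=m)\le\prod_{A\in\mathcal A}\frac{[L(M_1\delta)^{|A|}]^{m_A}}{m_A!}\le\delta^{W_\beta(m)}\prod_{A\in\mathcal A}\frac{C^{m_A}}{m_A!}.
\]
Summing over $m\notin\mathcal M$, we obtain $E_Q(f_1-f_0)^2\le C\varepsilon^2\delta^w$. With norms in $L^2(Q)$, the Hellinger distance between $P_0$ and $P_1$ is
\[
\Bigl\|\frac{\sqrt{f_0}}{\|\sqrt{f_0}\|}-\frac{\sqrt{f_1}}{\|\sqrt{f_1}\|}\Bigr\|\le\frac{2\|\sqrt{f_0}-\sqrt{f_1}\|}{\|\sqrt{f_0}\|}\le2\|f_0-f_1\|\le C\varepsilon\delta^{w/2},
\]
where the second inequality uses $f_0\ge1$. Total variation for $n$ independent copies is at most $\sqrt n$ times this distance, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}(b)]
Consider the test that chooses whichever of $0$ and $\log\zeta$ is closer to $\log\hat\zeta$. Take $L=\lfloor h_0/\delta\rfloor$ for a small constant $h_0$, and then take $n\ge C\delta^{-w}$ with $C$ large. The right side of (\ref{eq:risk}) is then at most $(\log\zeta)^2/16$, so both error probabilities are at most $1/4$.

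For the lower bound, fix any state-independent intensities that satisfy (II) and (III) with some constant $M_1$. Let $Q$ be as in Lemma~\ref{lm:tilt}, and apply Lemma~\ref{lm:twopoint} with $\beta=1$ and $R$ large. By Lemma~\ref{lm:tilt}, the resulting models belong to $H_0$ and $H_1$ once $M$ is large enough. A test with both error probabilities at most $1/4$ requires total variation at least $1/2$. Hence $n\delta^w$ is bounded away from zero.
\end{proof}

For the proof of Theorem~\ref{tm:extremal}, identify the subsets of a finite set $V$ with their indicator vectors. Call a real vector $y=(y_A)_{A\subseteq V}$ a \emph{$d$-trade} if $y[B]=0$ whenever $|B|\le d$. Equivalently, $\sum_Ay_Ag(A)=0$ for every polynomial $g$ of degree at most $d$. Multiplying a $d$-trade by an affine function therefore gives a $(d-1)$-trade. In particular, this applies to its restrictions to the sets that contain, or avoid, a given element. We call $A$ a positive set if $y_A>0$.

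Part (i) of the next lemma is classical. Part (ii) is a variant of the known description of minimal trades [Frankl and Pach (1983), Hwang (1986); see Lemma~4 of Ghorbani et al.\ (2020)]. We include the proofs because we need to leave the value at $\varnothing$ unrestricted.

\begin{lm}\label{lm:trades}
\textup{(i)} A nonzero $d$-trade has at least $2^d$ positive sets and at least $2^d$ negative sets.

\textup{(ii)} Let $d\ge1$, and let $y$ be an integer $d$-trade on $V$ with $y_\varnothing>0$, $y_V\ne0$ and $\sum_{A\ne\varnothing}y_A^+=2^d-1$. Then $y_V$ has sign $(-1)^{d+1}$, and $\sum_Ay_Ax^{|A|}>0$ for $0<x<1$.
\end{lm}

\begin{proof}
Part (i) is clear for $d=0$. For $d\ge1$ the support has at least two sets, so some element belongs to some but not all of them. Splitting on that element gives two nonzero $(d-1)$-trades with disjoint supports, and (i) follows by induction.

For (ii), first let $d=1$. There is just one nonempty positive set, and its value is 1. Since $y_V\ne0$ and $y[\{j\}]=0$, every element $j$ belongs to this set and to exactly one negative set, whose value is $-1$. Thus $y_V=1$, and the negative sets form a partition of $V$ into $y_\varnothing+1\ge2$ blocks $B_l$. Therefore
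\[
\sum_Ay_Ax^{|A|}=\sum_l(1-x^{|B_l|})-\Bigl(1-\prod_lx^{|B_l|}\Bigr)>0 .
\]

Now let $d\ge2$. We first make an observation. Suppose that a nonzero real $d$-trade is supported in an affine space of dimension at most $d+1$. Choose coordinates that parametrize this space, and project onto them. The projection is injective on the space and gives a nonzero $d$-trade. There must then be exactly $d+1$ chosen coordinates, and by M\"obius inversion the projected trade is a multiple of $(-1)^{|A|}$. In particular, any other $d$-trade supported in the same space is a multiple of the first.

We claim that the support of a real $d$-trade $y$ with exactly $2^d$ positive sets has affine dimension at most $d+1$. Let $d=2$, and let $\ell$ be an affine function that vanishes on the four positive sets. Then $\sum_Ay_A\ell(A)^2=0$ forces $\ell$ to vanish on the whole support, which proves the claim. For $d>2$, split $y=y^0+y^1$ as in (i). Each part is a $(d-1)$-trade with exactly $2^{d-1}$ positive sets, so by induction its support has dimension at most $d$. If $\ell$ vanishes on the support of $y^0$, then $\ell y^1=\ell y$ is a $(d-1)$-trade. By the observation it is a multiple of $y^1$, so $\ell$ is constant on the support of $y^1$. The support of $y^0$ and one more point thus span the support of $y$. This proves the claim.

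By (i) and integrality, the trade in (ii) has exactly $2^d$ positive sets. Its support is therefore parametrized by a full cube in $d+1$ coordinates. Every other coordinate is an affine function on this cube with values in $\{0,1\}$, and so it is a constant, a chosen coordinate, or the complement of one. Only the second case is possible, since both $\varnothing$ and $V$ are in the support. Hence there is a partition $B_1,\ldots,B_{d+1}$ of $V$ such that $y$ equals $(-1)^jy_\varnothing$ on unions of $j$ blocks and vanishes elsewhere. This gives the sign of $y_V$, and
\[
\sum_Ay_Ax^{|A|}=y_\varnothing\prod_{l=1}^{d+1}(1-x^{|B_l|})>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:extremal}]
Consider the construction in the theorem. A set of at most $r$ neurons misses one of the blocks. Adding or removing that block pairs off the even and odd unions that contain the set, so we have a $\Gamma_r$-trade, and $u_S=\pm1$. Each leg has $2^r$ members, and each neuron belongs to $2^{r-1}$ of them. The even leg contains $\varnothing$ and is the heavier one. Its weight is $2^{r-1}k-(2^r-1)$, as claimed.

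We turn to the lower bound. For an $r$-trade $u$ with $r\ge1$, we have $\sum_A(|A|-1)u_A=0$, and hence $W(u^+)-W(u^-)=u_\varnothing$. It follows that
\[
\Omega(u):=\max[W(u^+),W(u^-)]=\tfrac12\sum_A|u_A|\,\bigl||A|-1\bigr| .
\]
We prove by induction on $k$, for all $r\ge1$ at once, that an integer $r$-trade on a $k$-set $S$ with $u_S\ne0$ has $\Omega(u)\ge2^{r-1}(k-2)+1$. For $r=1$ the pattern $S$ alone has weight $k-1$. So let $r\ge2$, in which case $k\ge r+1\ge3$.

For $i\in S$, define two $(r-1)$-trades on $V=S\setminus\{i\}$ by $\tilde y^i_A=u_A$ and $y^i_A=u_{A\cup\{i\}}$. Then $y^i_V=u_S\ne0$, and
\begin{equation}\label{eq:split}
2\Omega(u)=2\Omega(\tilde y^i)+\sum_{A\subseteq V}|A|\,|y^i_A| .
\end{equation}

\emph{Case 1: $u_{S\setminus\{i\}}\ne0$ for some $i$.} The induction hypothesis gives $\Omega(\tilde y^i)\ge2^{r-2}(k-3)+1$. For each $j\in V$, the restriction of $y^i$ to the sets containing $j$ is a nonzero $(r-2)$-trade. By Lemma~\ref{lm:trades}(i), $\sum_{A\ni j}|y^i_A|\ge2^{r-1}$. Summing over $j$ and using (\ref{eq:split}), we get
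\[
\Omega(u)\ge2^{r-2}(k-3)+1+2^{r-2}(k-1)=2^{r-1}(k-2)+1 .
\]

\emph{Case 2: $u_{S\setminus\{i\}}=0$ for all $i$.} For each $i$, the sum $\tilde y^i+y^i$ is an $r$-trade on $V$ whose value at $V$ is $u_S\ne0$. By induction, $\Omega(\tilde y^i+y^i)\ge2^{r-1}(k-3)+1$. It is therefore enough to find one $i$ with
\begin{equation}\label{eq:gain}
\Omega(u)-\Omega(\tilde y^i+y^i)\ge2^{r-1}.
\end{equation}

Changing the sign of $u$ if necessary, assume that $u_\varnothing\ge0$. Write $u_i=u_{\{i\}}=y^i_\varnothing$. Let $p_i$ and $n_i$ be the sums of the positive and negative parts of $y^i$ over nonempty sets, so that $n_i=p_i+u_i$. Applying the triangle inequality at each nonempty set in (\ref{eq:split}) gives
\[
2\Omega(u)-2\Omega(\tilde y^i+y^i)\ge p_i+n_i+u_\varnothing-|u_\varnothing+u_i|=2\min\{p_i,\ n_i+u_\varnothing\}.
\]
By Lemma~\ref{lm:trades}(i),
\[
p_i\ge2^{r-1}-1\{u_i>0\},\qquad n_i\ge2^{r-1}-1\{u_i<0\}.
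\]

Suppose that (\ref{eq:gain}) fails for every $i$. Then, for each $i$, either $u_i>0$ and $p_i=2^{r-1}-1$, or else $u_i<0$, $u_\varnothing=0$ and $n_i=2^{r-1}-1$. In both cases Lemma~\ref{lm:trades}(ii) applies to $\mathrm{sign}(u_i)y^i$, with $d=r-1$. It shows that $u_iu_S$ has sign $(-1)^r$, so all the $u_i$ have the same sign. If they are negative, then $u_\varnothing=0$ and we replace $u$ by $-u$. We may thus assume that $u_\varnothing\ge0$ and that Lemma~\ref{lm:trades}(ii) applies to every $y^i$. Sharing each $u_A$ equally among the elements of $A$, we find
\[
0=\sum_Au_A=u_\varnothing+\sum_{i\in S}\ \sum_{A\subseteq S\setminus\{i\}}\frac{y^i_A}{|A|+1}
=u_\varnothing+\sum_{i\in S}\int_0^1\sum_Ay^i_Ax^{|A|}\,dx>0 .
\]
This contradiction proves (\ref{eq:gain}) and the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pn:graph}]
A leg that contains $S$ has weight at least $k-1$. If the graph has the stated property, we can write $S=A\cup A'$, where $A$ and $A'$ are proper subsets, $|A\cap A'|\le1$, and no edge joins $A\setminus A'$ to $A'\setminus A$. Every member of $\Gamma$ is a clique, so it lies in $A$ or in $A'$. Hence $\{S,A\cap A'\}$ and $\{A,A'\}$ are the legs of a $\Gamma$-trade, and both have weight at most $k-1$.

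Conversely, suppose that the graph is connected and that some trade with $u_S>0$ has both weights at most $k-1$. Its positive leg contains $S$ once and no other set of size at least 2. Let $A_1,\ldots,A_l$ be the members of the negative leg of size at least 2. They are proper subsets of $S$, and every edge lies in one of them.

The bipartite incidence graph between neurons and these sets is therefore connected, and $l\ge2$. It has $k+l$ vertices and $\sum_j|A_j|\le k+l-1$ edges, so it is a tree. Some neuron belongs to two of the sets. Deleting it leaves at least two components of the tree that contain neurons, and no edge of $\Gamma$ joins different components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:refractory}]
For (a), let $A$ be a component of the graph, and use the trade with legs $\{S,\varnothing\}$ and $\{A,S\setminus A\}$. The proof of Theorem~\ref{tm:main}(a) used condition (III) only to show that $g_D^\pm\ge1/K$. Each neuron now occurs once in each leg, so the only intensities in $g_D^\pm$ are $\lambda^i(\tau\mid\cH^i_\tau,Z)$. These are at least $1/M$ when no neuron has spiked before $\tau$. By (\ref{eq:model}), that event has probability at least $(1-M\delta)^{1/\delta}\ge e^{-2M}$ for small $\delta$. Thus (\ref{eq:risk}) holds with $w=k-1$. The proof of Theorem~\ref{tm:main}(b) now applies, with intensities that satisfy (IV) in place of (III).

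For (b), note that $k\ge3$, because $S\notin\Gamma$. Choose a spanning tree of the graph. Order its edges $e_1,\ldots,e_{k-1}$ so that each $e_j$ with $j\ge2$ shares a neuron $i_j$ with an earlier edge $e_{p(j)}$.

Define a random angle $\Psi(t)$ by placing independent uniform angles at the multiples of $\theta/2$, and interpolating at constant speed along the shorter arcs. Its paths are $(2\pi/\theta)$-Lipschitz. Each $\Psi(t)$ is uniform, by rotation invariance. Values at times that are pairwise more than $\theta$ apart depend on disjoint sets of knots, and so they are mutually independent.

Let $\Psi_2,\ldots,\Psi_{k-1}$ be independent copies of $\Psi$, let $\Psi_1=0$, and put
\[
\phi_j(t)=\Psi_j(t)-\sum_{l:\,p(l)=j}\Psi_l(t),\qquad 1\le j\le k-1 .
\]
These angles sum to zero. The map from $(\Psi_2,\ldots,\Psi_{k-1})$ to $(\phi_2,\ldots,\phi_{k-1})$ is triangular with unit diagonal. At a fixed time, therefore, any $k-2$ of the $\phi_j$ are independent and uniform. Note also that $\phi_j$ involves $\Psi_l$, for $l\ge2$, only if $i_l\in e_j$.

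Choose $\rho_1,\ldots,\rho_{k-1}\in(-1,1)$ with product $\rho=(\zeta-1)/(\zeta+1)$, and set
\[
\zeta_{e_j}(t)=\frac{1-\rho_j^2}{1-2\rho_j\cos\phi_j(t)+\rho_j^2}=\sum_{m\in\mathbb Z}\rho_j^{|m|}e^{\mathrm{i}m\phi_j(t)} .
\]
Set all other effects, including $\zeta_S$, equal to 1. Condition (I) holds when $M$ is large. At a fixed time, the product of the $\zeta_{e_j}$ over a proper subset of the tree edges has mean 1. In the product over all edges, only terms with equal Fourier indices have nonzero mean. Its mean is thus $\sum_m\rho^{|m|}=(1+\rho)/(1-\rho)=\zeta$.

Let $\pi$ be the law of these random effects. Let $Q$ be as in Lemma~\ref{lm:tilt}, for any state-independent intensities that satisfy (II) and (IV). If $Q(x)>0$, the spikes of each neuron in $x$ are more than $\theta$ apart. The factor of $F_z(x)$ from bin $t$ depends only on those $\Psi_l(t)$ for which $i_l\in x(t)$. Hence each process $\Psi_l$ is evaluated only at spike times of the single neuron $i_l$, and the factors from different bins are independent under $\pi$. A pattern contains all the tree edges only if it equals $S$. We conclude that
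\[
\int F_z(x)\,\pi(dz)=\zeta^{\#\{t:\,x(t)=S\}} .
\]
The right side is $F_{z^*}(x)$, where $z^*$ has $\zeta_S\equiv\zeta$ and all other effects equal to 1. By (\ref{eq:mix}), the mixture has exactly the law $P_{z^*}$. By Lemma~\ref{lm:tilt}, when $M$ is large the mixture is a model in $H_0$ and $P_{z^*}$ is a model in $H_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:rate}]
The normalizing constant in (\ref{eq:ising}) is $1+O(\delta)$. It enters $E[G_D^\pm\mid Z]$ with the same power $-v$ for both legs. Thus (\ref{eq:mean}) holds with no remainder, and $g_D^\pm\in[1/K,K]$ for small $\delta$. Since $L\ge\delta^{-\beta}$, inequality (\ref{eq:second}) gives $E(G_D^\pm)^2\le C\delta^{-w_\beta(\Gamma)}$. The upper bound follows as in Theorem~\ref{tm:main}(a), and from the fact that the estimator is bounded.

For the lower bound, let $Q$ be model (\ref{eq:ising}) with all effects equal to 1. Then, for time-constant $z$, the law $P_z$ is exactly (\ref{eq:ising}). In Lemma~\ref{lm:twopoint}, choose $R>0$ with $e^{C_0R}\le M$, and choose
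\[
\log\zeta=\varepsilon=c\min\{1,(n\delta^{w_\beta(\Gamma)})^{-1/2}\}.
\]
For a small enough constant $c$, the lemma applies, $\zeta\le M$, and the total variation distance is at most $1/2$. Under one of the two models, any estimator of $\log\zeta_S$ then errs by at least $\varepsilon/2$ with probability at least $1/4$. Its maximum risk is at least $\varepsilon^2/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cy:beta}]
For $0<\beta\le1$ we have $W_\beta(m)=(1-\beta)\sum_A|A|m_A+\beta W(m)$. In a $\Gamma_r$-trade with $u_S\ne0$, each neuron belongs to at least $2^{r-1}$ members of each leg, by Lemma~\ref{lm:trades}(i). Together with Theorem~\ref{tm:extremal}, this gives
\[
w_\beta(\Gamma_r)\ge(1-\beta)2^{r-1}k+\beta[2^{r-1}(k-2)+1]=2^{r-1}k-(2^r-1)\beta .
\]
The trade of Theorem~\ref{tm:extremal} attains this value, which proves (a).

For (b), note that $\beta^*\ge r-1$, and that $\beta\ge\beta^*$ is equivalent to $\binom kr(r-\beta)\le k-\beta$. Suppose first that $\beta\ge\beta^*$. Put $u_S=1$, put $u_A=-1$ for $|A|=r$, and put $u_A=0$ for $r<|A|<k$. Choose the entries on smaller sets, in order of decreasing size, to make their margins vanish. These smaller sets have weight zero. The legs thus have weights $k-\beta$ and $\binom kr(r-\beta)_+\le k-\beta$.

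Now suppose that $0<\beta<\beta^*$, so that $r\ge2$ and $\beta<r$. Suppose that a trade with $u_S>0$ has $W_\beta(u^+)\le k-\beta$. Its positive leg contains $S$ once and no other set of size at least $r$. Every $r$-set therefore lies in exactly one member of the negative leg, and $\sum_Au^-_A\binom{|A|}r=\binom kr$.

Let $\gamma(j)=(j-\beta)/\binom jr$ for $j\ge r$. The inequality $\gamma(j+1)<\gamma(j)$ is equivalent to $r\beta<(r-1)(j+1)$. This holds for $j\ge r+1$, because $(r-1)(r+2)\ge r^2$. Also $\gamma(r)>\gamma(k)$, because $\beta<\beta^*$. Hence $\gamma(j)>\gamma(k)$ for all $r\le j<k$, and
\[
W_\beta(u^-)\ge\sum_{r\le|A|<k}u^-_A\binom{|A|}r\gamma(|A|)>\binom kr\gamma(k)=k-\beta .
\]
Thus $w_\beta(\Gamma_r)>k-\beta$, which completes the proof.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Amarasingham, A., Geman, S. and Harrison, M. T. (2015). Ambiguity and nonidentifiability in the statistical analysis of neural codes. \textit{Proc. Natl. Acad. Sci. USA} \textbf{112} 6455--6460.

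Amarasingham, A., Harrison, M. T., Hatsopoulos, N. G. and Geman, S. (2012). Conditional modeling and the jitter method of spike resampling. \textit{J. Neurophysiol.} \textbf{107} 517--531.

Balanov, A., Bendory, T. and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

Breslow, N. (1981). Odds ratio estimators when the data are sparse. \textit{Biometrika} \textbf{68} 73--84.

Brody, C. D. (1999). Correlations without synchrony. \textit{Neural Comput.} \textbf{11} 1537--1551.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. \textit{Ann. Statist.} \textbf{26} 363--397.

Frankl, P. and Pach, J. (1983). On the number of sets in a null $t$-design. \textit{European J. Combin.} \textbf{4} 21--23.

Ghorbani, E., Kamali, S., Khosrovshahi, G. B. and Krotov, D. S. (2020). On the volumes and affine types of trades. \textit{Electron. J. Combin.} \textbf{27}. arXiv:1810.02296.

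Hwang, H. L. (1986). On the structure of $(v,k,t)$ trades. \textit{J. Statist. Plann. Inference} \textbf{13} 179--191.

Kass, R. E., Kelly, R. C. and Loh, W.-L. (2011). Assessment of synchrony in multiple neural spike trains using loglinear point process models. \textit{Ann. Appl. Stat.} \textbf{5} 1262--1292.

Kelly, R. C. and Kass, R. E. (2012). A framework for evaluating pairwise and multiway synchrony among stimulus-driven neurons. \textit{Neural Comput.} \textbf{24} 2007--2032.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probab. Theory Related Fields} \textbf{113} 221--253.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \textit{J. Natl. Cancer Inst.} \textbf{22} 719--748.

Martignon, L., Deco, G., Laskey, K., Diamond, M., Freiwald, W. and Vaadia, E. (2000). Neural coding: Higher-order temporal patterns in the neurostatistics of cell assemblies. \textit{Neural Comput.} \textbf{12} 2621--2653.

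Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \textit{Econometrica} \textbf{16} 1--32.

Ohiorhenuan, I. E., Mechler, F., Purpura, K. P., Schmid, A. M., Hu, Q. and Victor, J. D. (2010). Sparse coding and high-order correlations in fine-scale cortical networks. \textit{Nature} \textbf{466} 617--621.

Schneidman, E., Berry, M. J., Segev, R. and Bialek, W. (2006). Weak pairwise correlations imply strongly correlated network states in a neural population. \textit{Nature} \textbf{440} 1007--1012.

Shimazaki, H., Amari, S., Brown, E. N. and Gr\"un, S. (2012). State-space analysis of time-varying higher-order spike correlation for multiple neural spike train data. \textit{PLoS Comput. Biol.} \textbf{8} e1002385.

Staude, B., Gr\"un, S. and Rotter, S. (2010). Higher-order correlations in non-stationary parallel spike trains: Statistical modeling and inference. \textit{Front. Comput. Neurosci.} \textbf{4} 16.

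Steinmetz, P. N., Roy, A., Fitzgerald, P. J., Hsiao, S. S., Johnson, K. O. and Niebur, E. (2000). Attention modulates synchronized neuronal firing in primate somatosensory cortex. \textit{Nature} \textbf{404} 187--190.

\endgroup

\end{document}
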